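# A Perceptron-Like Algorithm Learns Every Boolean Threshold Function under Smooth Distributions in Nearly Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perceptron algorithm is known not to be an efficient PAC learner for boolean threshold functions, even under the uniform distribution. We show that a correction of logarithmic rank removes this obstacle. We give a Perceptron-like algorithm which learns every threshold function under the uniform distribution on the $n$-cube from $\tilde O(n/\epsilon)$ examples, using $\tilde O(n)$ time per example and $\tilde O(n)$ bits of memory. The number of examples and the memory are optimal up to logarithmic factors, and the running time is nearly linear in the size of the sample. Under classification noise of rate $\eta$ the algorithm needs $\tilde O(n/(\epsilon(1-2\eta))^2)$ examples, and with adversarial labels it achieves error $\tilde O(\mathrm{opt})+\epsilon$.

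These results follow from an on-line mistake bound. It holds against an adaptive adversary who may draw each example from any distribution with density at most $1/\sigma$ relative to the uniform one, and it depends only polylogarithmically on $1/\sigma$. In the noise-free case the algorithm makes $\tilde O(n)$ expected mistakes.

## 1 INTRODUCTION

There are two classical ways to learn a linear threshold function. The Perceptron algorithm [27] keeps one vector and spends $O(n)$ time on each example, but its mistake bound is polynomial in the inverse of the margin [24]. Linear programming methods depend only on the logarithm of the margin, but they store and manipulate $n\times n$ matrices. It is natural to ask when the guarantees of the second approach can be had at the cost of the first.

For the uniform distribution on the sphere this question is well understood. Baum [2] proved that the Perceptron is an efficient PAC learner for this distribution. Servedio [29] showed that averaging the examples learns origin-centered halfspaces from $\tilde O(n/(\epsilon(1-2\eta))^2)$ examples under classification noise of rate $\eta$. Dasgupta, Kalai and Monteleoni [10] gave a modified Perceptron which needs only $\tilde O(n)$ updates in the noise-free case.

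The boolean cube is different. Using Håstad's threshold function [17], Servedio [29] proved that the Perceptron is *not* an efficient PAC learner under the uniform distribution on the cube. He obtained a positive result for "gradual" classes, in which few examples lie near the target hyperplane. General threshold functions need not be gradual, since a hyperplane can pass extremely close to a large fraction of the cube.

In this paper we show that every boolean threshold function can nevertheless be learned at nearly the cost of the Perceptron. The reason is that a large subset of the cube, although it may be flat in some directions, is flat in only logarithmically many. These directions can be found from the learner's own mistakes, and the learner can stretch space along them.

In Section 3 we describe the resulting algorithm, STRETCH, and prove a general mistake bound. In Section 4 we obtain our main results. Over $T$ trials on the cube, against an adaptive $\sigma$-smooth adversary, STRETCH makes

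$$\left(n+\frac{\sqrt{\eta nT}}{1-2\eta}+\mathrm{opt}\right)\cdot\mathrm{polylog}(nT/\sigma)$$

expected mistakes. Here opt is the expected number of labels which the adversary sets in disagreement with the target function. The time per trial and the memory are $n\cdot\mathrm{polylog}(nT/\sigma)$, and every hypothesis is a threshold function. The PAC bounds in the abstract follow. Section 5 gives the same guarantees for log-concave distributions, and Section 6 shows that the noise-free bounds are nearly optimal.

## 2 PRELIMINARIES

Norms are Euclidean for vectors and spectral for matrices. We write $P_V$ for the orthogonal projection onto a subspace $V$, and we set $\mathrm{sign}(0)=1$. A *boolean threshold function* is a function $\mathrm{sign}(a\cdot x-\theta)$ on $\{-1,1\}^n$. Thresholds are absorbed by appending a coordinate equal to 1 to each example. The notation $\tilde O$ hides factors polylogarithmic in whichever of $n$, $T$, $1/\sigma$, $1/\epsilon$, $1/\delta$ and $1/(1-2\eta)$ are parameters of the statement.

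### 2.1 ON-LINE LEARNING FROM A SOURCE

Learning proceeds for $T\ge3$ trials. In trial $t$:

1. The learner announces a vector $w_t$.
2. The source chooses a distribution $\mathcal D_t$, and $x_t$ is drawn from $\mathcal D_t$.
3. The learner predicts $\hat y_t=\mathrm{sign}(w_t\cdot x_t)$, and the source chooses a label $y_t\in\{-1,1\}$.
4. The learner is shown $\tilde y_t$, which is $y_t$ flipped independently with probability $\eta<1/2$.

The source may base its choices on everything announced or drawn so far, but it does not see the learner's private coins. A *mistake* is a trial with $\hat y_t\ne y_t$. As in [29], the learner knows $\eta$. We write

$$\nu=\frac{\eta(1-\eta)}{(1-2\eta)^2}.$$

When counting bits we assume that $\eta$ has $O(\log T)$ bits. Rounding $\eta$ down by at most $T^{-3}$ changes the expectation of any count of trials by at most 1, so this is no restriction.

### 2.2 SMOOTH AND SPREAD DISTRIBUTIONS

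**Definition 1** *A distribution $\mathcal D$ is* $\sigma$-smooth *with respect to $\mu$ if $\mathcal D(A)\le\mu(A)/\sigma$ for every event $A$. A source is $\sigma$-smooth if every $\mathcal D_t$ is.*

This is the model of smoothed on-line learning of [15, 26]. On the cube, $\mu$ is always the uniform distribution, so $\sigma=1$ gives uniform examples and $\sigma=2^{-n}$ gives arbitrary ones.

**Definition 2** *A distribution on $R^n$ is* $(\kappa,r,p)$-spread *if, for every unit vector $a$ and every $r$-dimensional subspace $V$,*

$$\Pr[\,|a\cdot x|>\kappa\,]\le p\qquad\text{and}\qquad\Pr[\,\|P_Vx\|<1\,]\le p .$$

A spread distribution may be concentrated on or near a hyperplane. The second condition only prevents this from happening in $r$ independent directions at once.

### 2.3 SOME USEFUL FACTS

**Fact 1 (De, Diakonikolas, Feldman and Servedio [11])** *For every boolean threshold function $f$ and every $0<\epsilon<1/2$, some threshold function with integer weights of magnitude at most $\sqrt n\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$ differs from $f$ on at most an $\epsilon$ fraction of the cube.*

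**Fact 2 (Hoeffding; Hanson–Wright, see [28])** *Let $x$ be uniform on $\{-1,1\}^n$, let $a$ be a unit vector and let $\dim V=d$. Then $\Pr[|a\cdot x|>t]\le2\exp(-t^2/2)$ and $\Pr[\|P_Vx\|^2\le d/2]\le2\exp(-c_1d)$, where $c_1>0$ is an absolute constant.*

## 3 A PERCEPTRON-LIKE ALGORITHM FOR SPREAD SOURCES

### 3.1 PREVIOUS WORK

The use of linear programming to PAC learn halfspaces under benign distributions was analyzed by Long [20]. On the uniform cube, Fact 1 and the solver of van den Brand et al. [6] give a noise-free learner which uses $\tilde O(n/\epsilon)$ examples and $\tilde O(n^2/\epsilon+n^{2.5})$ operations, and which stores its whole sample. The algorithm of [11] runs in time $\tilde O(n^2)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$.

Classification noise can be handled in polynomial time under any distribution [5, 13], by methods which maintain a full $n\times n$ transformation. Chandrasekaran et al. [9] gave the first fully polynomial algorithm for the uniform cube which tolerates adversarial corruptions, and the error guarantee for robust learning on the cube has since been sharpened in [32]. The guarantee in [9] is independent of $n$ and allows corrupted examples as well as corrupted labels. Ours has neither feature, but it is obtained on-line, in nearly linear time and memory.

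In the on-line model, Maass and Turán [23] showed that cutting-plane methods learn boolean threshold functions with polynomially many mistakes, and that $\Omega(n^2)$ mistakes are necessary for arbitrary examples. Block and Simchowitz [4] used cutting planes to obtain a logarithmic dependence on $T/\sigma$ against smooth adversaries over continuous domains. The cutting-plane method of [18] spends $O(n^2)$ amortized time per update. Blanchard [3] proved that against an adversarial separation oracle, nearly linear memory forces a polynomial dependence on the margin. To our knowledge, no earlier algorithm combines $\tilde O(n)$ mistakes with $\tilde O(n)$ time per trial on the cube, even for uniform noise-free examples.

### 3.2 OUR RESULTS

The rest of this section proves the following theorem.

**Theorem 1** *Let $\kappa\ge2$ and $1\le r\le n$ be integers, and let $0<\gamma\le1$. Suppose that every $\mathcal D_t$ is $(\kappa,r,T^{-4})$-spread. Fix a unit vector $u\in R^n$, and let $b$ be the expected number of trials with $y_t\,u\cdot x_t<\gamma$. Given $\kappa,r,\gamma,\eta$ and $T$, the algorithm STRETCH makes at most*

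$$\big(n+\sqrt{\nu nT}+b\big)\cdot\mathrm{poly}\big(\kappa,r,\log(T/\gamma)\big)$$

*expected mistakes. It stores $O(nr)$ numbers and performs $O(nr)$ arithmetic operations per trial. If the examples lie in $\{-1,1\}^n$, each number has $O(r\log^2(T/\gamma))$ bits.*

We call a trial *bad* if $y_t\,u\cdot x_t<\gamma$. The algorithm does not need to know $b$.

### 3.3 THE ALGORITHM

The algorithm uses the parameters

$$L=\lceil\log_2(T/\gamma)\rceil,\qquad R=100rL^2,\qquad K=32\kappa r^2,\qquad\beta=20rL,\qquad\tau=2^{-10L},$$

$$\zeta=\frac1{10^5\beta K^2R},\qquad D=\kappa^2n,\qquad N_0=\left\lceil\frac{20D}{\zeta^2}+\frac{2\sqrt{D\nu T}}{\zeta}\right\rceil .$$

If $N_0>T$, then the bound of Theorem 1 holds for any predictions. We therefore assume $N_0\le T$. In particular each of $nr$, $D$, $4K$, $R$ and $1/\zeta$ is at most $T$, and $T\le2^L$ and $L\ge10$.

For a matrix $X$, let $\mathrm{round}(X)$ round each entry to the nearest multiple of $\tau$. Let $\mathrm{clip}(X)$ replace each entry by the nearest point of $[-T^4,T^4]$.

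**STRETCH:**

1. Set $N\leftarrow N_0$.
2. *Start an epoch.* Set $s\leftarrow2$, and let $B$ be the $n\times r$ zero matrix.
3. *Start a round.* Set $w\leftarrow0$ and $C\leftarrow0$, and let $M$ be the $r\times r$ zero matrix. Set $Z\leftarrow G$, where $G$ is a fresh $n\times r$ matrix whose entries are independent and uniform on the multiples of $\tau$ in $[-1,1]$.
4. **While** $C<N$ and $\mathrm{tr}\,M<N$, perform a trial:
   - Receive $x$, predict $\hat y=\mathrm{sign}(w\cdot x)$, and receive $\tilde y$. Let $\xi=(\mathbf 1[\tilde y\ne\hat y]-\eta)/(1-2\eta)$.
   - Let $\rho$ be the least number among $Ks,2Ks,4Ks,\dots$ which is at least $\|B^Tx\|$. Let $q=B^Tx/\rho$.
   - Set $w\leftarrow w-\xi\hat y\,(BB^T+s^2I)\,x/\rho$.
   - If $\rho=Ks$ (a *narrow* trial), set $C\leftarrow C+\xi$ and $Z\leftarrow\mathrm{clip}(\mathrm{round}(Z-(\beta/N)\,\xi\,xx^TZ))$.
   - Otherwise (a *wide* trial), set $M\leftarrow M+\xi\,qq^T$.
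5. **If** $C\ge N$ (a *narrow ending*), set $B\leftarrow T^4Z$ and $s\leftarrow s/2$. **Otherwise** (a *wide ending*), let $h$ be the column of $M$ containing the largest diagonal entry, and set
$$B\leftarrow\mathrm{round}\left(\Big(1+\frac1{2r}\Big)B\Big(I-\frac{hh^T}{2\|h\|^2}\Big)\right).$$
6. If fewer than $R$ rounds have been completed in this epoch, go to step 3. Otherwise double $N$ and go to step 2.

No $n\times n$ matrix is ever formed, so a trial costs $O(nr)$ operations. We count the determination of $\rho$ as one operation, since it amounts to locating a leading bit.

#### 3.3.1 Comparison of STRETCH and Perceptron

When $\eta=0$, the weight $\xi$ is 1 on a mistake and 0 otherwise. A round is then a run of the Perceptron in which each update is normalized and multiplied by $BB^T+s^2I$. When $\eta>0$, the weight $\xi$ is an unbiased estimate of the indicator of a mistake. Corrections of this kind go back to [5, 7, 19].

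Alternating Perceptron runs with changes of basis is the idea of Dunagan and Vempala [13], and the wide ending is an ellipsoid-style rescaling in $r$ dimensions. The second-order Perceptron [8] also preconditions its updates. Sketched second-order methods [22] save memory by keeping the directions in which the data are *largest*, whereas we need those in which the mistakes are *smallest*. We find them by applying Kaczmarz steps [30] to a random matrix, as in randomized range finding [16]. The observation that a dense subset of the cube satisfies few independent linear equations underlies the structure theorems of [11, 14].

#### 3.3.2 Why STRETCH Works

The algorithm maintains a decomposition $u=Bc+z$ with $\|c\|\le1$ and $\|z\|\le s$. Thus the target is known to within $s$, except along $r$ directions.

Since examples are spread, $|u\cdot x|$ is at most about $\rho$. The Perceptron argument shows that after $\tilde O(n)$ mistakes, $|u\cdot x|$ is much *smaller* than $\rho$ on a typical mistake. If many of these mistakes are wide, they reveal a direction nearly orthogonal to $c$, and $B$ can be shrunk.

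If many of them are narrow, then the Kaczmarz steps on these mistakes barely move $u$. On the other hand, the same steps contract the volume of every $r$-dimensional frame, so their product is nearly of rank less than $r$. Hence $u$ lies close to the range of this product, which $Z$ captures, and $s$ can be halved.

The value $s$ is halved at most $L+1$ times, and $B$ is shrunk $O(rL)$ times between halvings. After that, the current round never ends.

### 3.4 ANALYZING A ROUND

Call the state $(B,s)$ *valid* if $s\ge\gamma/(4K)$ and

$$u=Bc+z\qquad\text{with }\|c\|\le1,\ \|z\|\le s .$$

A valid state has $s\ge2^{-L}$. Throughout Section 3.4 we condition on the history up to the start of a round with a valid state, and we fix $c$ and $z$. We number the trials of the round $1,2,\dots$ and put $\alpha=\beta/N$. Since $N\ge N_0$,

$$D(10N+\nu T)\le\zeta^2N^2,\qquad D\nu T\le\zeta^2N^2/4,\qquad\alpha D\le1. \tag{1}$$

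#### 3.4.1 Regular Trials

Let $m_t$ be the indicator of a mistake in trial $t$. Conditioned on everything which precedes the random flip of the label, $\xi_t$ has mean $m_t$ and variance $\nu$. Its second moment is therefore $m_t+\nu$. Also $|\xi_t|\le1/(1-2\eta)=\sqrt{1+4\nu}\le N_0$.

Let $A_t=I-\alpha\xi_tx_tx_t^T$ if trial $t$ is narrow, and $A_t=I$ otherwise. Put

$$\Pi_{j,t}=A_t\cdots A_{j+1},\qquad\Pi_t=\Pi_{0,t},$$

where an empty product is $I$. Let $V_t$ be an $r$-dimensional subspace containing the columns of $\Pi_tG$. We say that trial $t$ is *regular* if the following conditions hold:

- **(R1)** $\|P_{V_{t-1}}x_t\|\ge1$.
- **(R2)** $|a\cdot x_t|\le\kappa\|a\|$ for $a=z$, for $a=\Pi_{t-1}u-u$, for each $a$ in a fixed orthonormal basis of $V_{t-1}$, and for each column $a$ of each $\Pi_{j,t-1}$ with $0\le j\le t-1$.
- **(R3)** At most $\zeta N$ of the trials $1,\dots,t$ are bad.

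Conditions (R1) and (R2) consist of at most $T^2$ inequalities, each concerning a subspace or vector which is fixed before $x_t$ is drawn. By Definition 2, *the probability that (R1) or (R2) fails in some trial of the round is at most $1/T$.*

Because $\Pi_{t-1,t-1}=I$, a regular trial satisfies

$$\|x_t\|^2\le D,\qquad1\le\|P_{V_{t-1}}x_t\|^2\le\kappa^2r,\qquad|u\cdot x_t|\le\|B^Tx_t\|+\kappa s\le2\rho_t. \tag{2}$$

The *truncated round* is obtained by deleting the first irregular trial and all later ones. We pad it to length $T$ with null trials, which have $m_t=\xi_t=0$ and are neither narrow nor wide. Whether a trial is deleted is decided before its label is flipped. Hence $\xi_t$ still has conditional mean $m_t$ and conditional variance at most $\nu$.

Suppose $a_t$ are scalars or vectors of norm at most 1, each determined before the flip in trial $t$. Orthogonality of martingale differences and (1) give

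$$\mathbf E\Big\|\sum_t(\xi_t-m_t)a_t\Big\|\le\sqrt{\nu T}\le\zeta N. \tag{3}$$

Lemmas 1, 2, 3, 5 and 6 concern the truncated round. It coincides with the real round whenever all trials are regular.

**Lemma 1** *We have $\mathbf E\sum_tm_t\le10N$. This bound also holds for the untruncated round, whether or not the state is valid.*

**Proof:** A wide trial has $1/2<\|q_t\|\le1$. Therefore

$$\mathbf E\sum_tm_t\le\mathbf E\sum_{\text{narrow}}m_t+4\,\mathbf E\sum_{\text{wide}}m_t\|q_t\|^2=\mathbf E[C]+4\,\mathbf E[\mathrm{tr}\,M],$$

where $C$ and $M$ are the final values. Both $C$ and $\mathrm{tr}\,M$ are less than $N$ before the last trial, and each changes by at most $N$ in one trial. So both are at most $2N$. ■

Combining Lemma 1 with (1), we obtain

$$D\cdot\mathbf E\sum_t\xi_t^2\le\zeta^2N^2. \tag{4}$$

#### 3.4.2 Mistakes Lie Close to the Target Hyperplane

Let $S=\sum_tm_t|u\cdot x_t|/\rho_t$.

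**Lemma 2** $\mathbf E[S]\le6\zeta N$.

**Proof:** Define vectors in $R^{r+n}$ by

$$\phi_t=\frac{(B^Tx_t,\ sx_t)}{\rho_t},\qquad v_t=-\sum_{j\le t}\xi_j\hat y_j\phi_j,\qquad u^*=(c,\ z/s).$$

Then $\|\phi_t\|^2\le1+D/K^2\le D$. We also have $\|u^*\|\le\sqrt2$ and $u^*\cdot\phi_t=u\cdot x_t/\rho_t$.

The hypothesis used in trial $t$ is $w=[B\ \ sI]\,v_{t-1}$. Hence $\hat y_t=\mathrm{sign}(v_{t-1}\cdot\phi_t)$, and

$$\|v_t\|^2=\|v_{t-1}\|^2-2\xi_t|v_{t-1}\cdot\phi_t|+\xi_t^2\|\phi_t\|^2 .$$

The middle term has nonpositive expectation, so (4) gives $\mathbf E\|v_T\|^2\le\zeta^2N^2$.

On a mistake we have $-\hat y_t=y_t$. It follows that

$$\mathbf E\sum_tm_t\,\frac{y_t\,u\cdot x_t}{\rho_t}=\mathbf E[u^*\cdot v_T]\le\sqrt2\,\zeta N .$$

The sum on the left agrees term by term with $S$, except on bad trials. There are at most $\zeta N$ of these, and by (2) each accounts for a difference of at most 4. ■

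#### 3.4.3 Wide Endings

We first show that $M$ nearly annihilates $c$.

**Lemma 3** $\Pr\big[\,\|Mc\|>N/(2r^{3/2})\,\big]\le32r^{3/2}\zeta$.

**Proof:** Put

$$X=\sum_{\text{wide}}(\xi_t-m_t)(q_t\cdot c)\,q_t,\qquad X'=\sum_{\text{wide}}(\xi_t-m_t)\|q_t\|^2 .$$

Since $q_t\cdot c=(u\cdot x_t-z\cdot x_t)/\rho_t$, condition (R2) gives $|q_t\cdot c|\le|u\cdot x_t|/\rho_t+\kappa/K$. Moreover,

$$\sum_{\text{wide}}m_t\le4(\mathrm{tr}\,M-X')\le8N+4|X'| .$$

As $Mc=X+\sum_{\text{wide}}m_t(q_t\cdot c)q_t$ and $\kappa/K=1/(32r^2)$, we get

$$\|Mc\|\le\frac N{4r^2}+\big(S+\|X\|+|X'|\big).$$

By Lemma 2 and (3), the quantity in parentheses has expectation at most $8\zeta N$. The lemma follows from Markov's inequality. ■

We measure the progress of wide endings by the potential

$$\Phi(B)=\det(I+\Lambda^2B^TB)\ge1,\qquad\text{where }\Lambda=2^{4L}.$$

**Lemma 4** *Suppose that all trials are regular, the round has a wide ending, and $\|Mc\|\le N/(2r^{3/2})$. Then the new matrix $B'$ satisfies $\Phi(B')\le\frac34\Phi(B)$. Moreover, $u=B'c'+z'$ with $\|c'\|\le1$ and $\|z'\|\le\|z\|+T\tau$.*

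**Proof:** Let $h$ be column $i$ of $M$, so that $\|h\|\ge M_{ii}\ge N/r$. Put $\hat h=h/\|h\|$ and $J=I-\frac12\hat h\hat h^T$. Then $\det J=1/2$ and $J^{-2}=I+3\hat h\hat h^T$. The new matrix is $B'=(1+\frac1{2r})BJ+E$, where the rounding error has $\|E\|\le T\tau$.

Since $M$ is symmetric, $|\hat h\cdot c|\le\|Mc\|/\|h\|\le1/(2\sqrt r)$. Let $c'=(1+\frac1{2r})^{-1}J^{-1}c$ and $z'=z-Ec'$. Then $u=B'c'+z'$, and

$$\|c'\|^2=\frac{\|c\|^2+3(\hat h\cdot c)^2}{(1+\frac1{2r})^2}\le\frac{1+\frac3{4r}}{1+\frac1r}\le1 .$$

This proves the second assertion.

For the first assertion, observe that $h=B^Tg$, where $g=\sum_{\text{wide}}\xi_t(q_t)_i\,x_t/\rho_t$. We have $\|g\|\le TN\sqrt D/(Ks)$, so $\|g\|/\|h\|\le T^2/s\le2^{3L}$. Since $B(I+\Lambda^2B^TB)^{-1}B^T$ has norm at most $\Lambda^{-2}$,

$$\hat h^T(I+\Lambda^2B^TB)^{-1}\hat h\le\frac{\|g\|^2}{\Lambda^2\|h\|^2}\le\frac1{100}.$$

The matrix determinant lemma now gives

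$$\Phi(BJ)=\tfrac14\det\big(I+3\hat h\hat h^T+\Lambda^2B^TB\big)\le\tfrac{1.03}4\,\Phi(B).$$

Scaling by $1+\frac1{2r}$ multiplies $\Phi$ by at most $(1+\frac1{2r})^{2r}<2.72$. Adding $E$ moves each singular value by at most $T\tau$, and so multiplies $\Phi$ by at most $(1+\Lambda T\tau)^{2r}\le1.01$. The product of the three factors is less than $3/4$. ■

#### 3.4.4 Narrow Endings

The next lemma shows that the Kaczmarz steps barely move the target.

**Lemma 5**

1. $\Pr\big[\,\|\Pi_Tu-u\|>s/8\,\big]\le1/(50R)$.
2. *With probability at least $1-1/T$, we have $\|\Pi_{j,t}\|\le T^2$ for all $0\le j\le t\le T$.*

**Proof:** Consider a narrow trial $t$, and vectors $a,a'$ fixed before its label is flipped, with $|a\cdot x_t|\le\kappa\|a\|$. Write $p=a\cdot x_t$ and $p'=a'\cdot x_t$. Then

$$A_t(a+a')-a'=a-\alpha\xi_t(p+p')x_t .$$

We take the expectation over the flip and use $\alpha D\le1$:

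$$\begin{aligned}
\mathbf E\|A_t(a+a')-a'\|^2&\le\|a\|^2-2\alpha m_tp(p+p')+\alpha^2(m_t+\nu)D(p+p')^2\\
&\le\|a\|^2+\alpha m_t(p'^2-p^2)+2\alpha^2\nu D(p^2+p'^2)\\
&\le\Big(1+\frac1{2T}\Big)\|a\|^2+\alpha m_tp'^2+\frac{\beta^2\zeta^2}{2T}\,p'^2 .
\end{aligned}\tag{5}$$

The last line uses $2\alpha^2\nu D\le\beta^2\zeta^2/(2T)$, which follows from (1), together with $\beta\zeta\kappa\le1$. In all other trials $A_t=I$.

For part 1, apply (5) with $a=\Pi_{t-1}u-u$ and $a'=u$. A narrow trial has $\rho_t=Ks$. By (2), it satisfies both $p'^2\le4K^2s^2$ and $p'^2\le2K^2s^2|u\cdot x_t|/\rho_t$. Since $(1+\frac1{2T})^T\le2$, Lemma 2 gives

$$\mathbf E\|\Pi_Tu-u\|^2\le2\big(2\alpha K^2s^2\,\mathbf E[S]+2\beta^2\zeta^2K^2s^2\big)\le28\beta\zeta K^2s^2 .$$

By Markov's inequality, the probability in part 1 is at most $1792\beta\zeta K^2\le1/(50R)$.

For part 2, apply (5) with $a'=0$ and with $a$ a column of $\Pi_{j,t-1}$. This shows that the squared Frobenius norm of $\Pi_{j,t}$ has expectation at most $2n$. Markov's inequality and a union bound over the at most $T^2$ pairs $j<t$ give failure probability at most $2n/T^2\le1/T$. ■

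The same steps shrink $r$-dimensional volume. Let $Y_t=\det(G^T\Pi_t^T\Pi_tG)$. By Hadamard's inequality, $Y_0\le n^r$.

**Lemma 6**

1. $\Pr\big[\,C\ge N\text{ and }Y_T>n^r\exp(-\beta)\,\big]\le3\kappa^2r\zeta$.
2. *If $s<\gamma/(2K)$, then $\Pr[C\ge N]\le2\zeta$.*

**Proof:** Let $\omega_t=\|P_{V_{t-1}}x_t\|^2$. In a narrow trial the matrix determinant lemma gives

$$Y_t=Y_{t-1}\Big(1+\big(-2\alpha\xi_t+\alpha^2\xi_t^2\|x_t\|^2\big)\,\omega_t\Big),$$

where both sides vanish if $Y_{t-1}=0$. By (2) we have $1\le\omega_t\le\kappa^2r$. Put $X=\sum_{\text{narrow}}(\xi_t-m_t)(\omega_t-1)$. Then

$$\sum_{\text{narrow}}\xi_t\omega_t=C+X+\sum_{\text{narrow}}m_t(\omega_t-1)\ge C-|X| .$$

If $C\ge N$, it follows that $Y_T\le n^r\exp(-2\beta+W)$, where

$$W=2\alpha|X|+\alpha^2D\kappa^2r\sum_t\xi_t^2 .$$

By (3) and (4), $\mathbf E[W]\le\kappa^2r(2\beta\zeta+\beta^2\zeta^2)\le3\beta\kappa^2r\zeta$. Markov's inequality for the event $W>\beta$ proves part 1.

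For part 2, every narrow trial has $|u\cdot x_t|\le2Ks<\gamma$ by (2), and is therefore bad. Hence $\sum_{\text{narrow}}m_t\le\zeta N\le N/2$. So $C\ge N$ requires $\sum_{\text{narrow}}(\xi_t-m_t)\ge N/2$, which has probability at most $2\zeta$ by (3). ■

Now let $\Pi$ be the product of all the matrices $A_t$ of the real, untruncated round. Let the columns of the $n\times r$ matrix $U$ be orthonormal right singular vectors for the $r$ largest singular values of $\Pi$. Put $H=U^TG$.

**Lemma 7** *With probability at least $1-1/T$, the matrix $H$ is invertible and $\|H^{-1}\|\le T^4$.*

**Proof:** The hypotheses and the stopping rule of a round do not involve $Z$, and the source does not see $G$. Hence $\Pi$ is independent of $G$, and we may fix $U$.

Condition on all columns of $G$ except the $j$-th, which we call $g_j$. Choose a unit vector $a\in R^r$ orthogonal to the other columns of $H$. The distance $d_j$ from column $j$ of $H$ to the span of the others is at least $|(Ua)\cdot g_j|$. Some coordinate of the unit vector $Ua$ has magnitude at least $n^{-1/2}$. Conditioning on the remaining coordinates of $g_j$, we find $\Pr[d_j\le T^{-3}]\le\sqrt n\,T^{-3}+\tau$.

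By a union bound, all $d_j$ exceed $T^{-3}$ with probability at least $1-1/T$. In that case the rows of $H^{-1}$ have norms $1/d_j<T^3$, so $\|H^{-1}\|\le\sqrt r\,T^3\le T^4$. ■

**Lemma 8** *Suppose that all trials are regular, the round has a narrow ending, and none of the exceptional events of Lemmas 5, 6 and 7 occurs. Then the new state $(B',s')$ satisfies $s'\ge\gamma/(4K)$ and $\Phi(B')\le2^{25rL}$. Moreover, $u=B'c'+z'$ with $\|c'\|\le1$ and $\|z'\|\le s'/2$.*

**Proof:** Part 2 of Lemma 6 gives $s\ge\gamma/(2K)$, so $s'=s/2\ge\gamma/(4K)$.

We next account for rounding. Each rounding of $Z$ adds an error of norm at most $T\tau$, which is then multiplied by some $\Pi_{j,t}$. We also have $\|G\|\le T$, so $\|\Pi_tG\|\le T^3$. By induction on $t$, clipping never takes effect and $Z$ stays within $T^4\tau$ of $\Pi_tG$. In particular $\|B'\|=T^4\|Z\|\le T^8$, and hence $\Phi(B')\le(1+2^{24L})^r\le2^{25rL}$.

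Let $\lambda$ be the $r$-th largest singular value of $\Pi$. Then $\Pi^T\Pi\succeq\lambda^2UU^T$, so

$$G^T\Pi^T\Pi G\succeq\lambda^2H^TH\succeq\lambda^2T^{-8}I .$$

Taking determinants and using part 1 of Lemma 6, we obtain

$$\lambda\le T^4\sqrt n\,\exp(-\beta/2r)\le T^5\exp(-10L).$$

Let $c^\circ=H^{-1}U^Tu$, so that $\|c^\circ\|\le T^4$. The vector $u-Gc^\circ$ is orthogonal to the columns of $U$ and has norm at most $2T^5$. Therefore

$$\|\Pi(u-Gc^\circ)\|\le2T^{10}\exp(-10L)\le2^{-L}/16\le s/16 .$$

We also have $\|(\Pi G-Z)c^\circ\|\le T^8\tau\le s/16$. Together with part 1 of Lemma 5, these bounds give

$$\|u-Zc^\circ\|\le\|u-\Pi u\|+\|\Pi(u-Gc^\circ)\|+\|(\Pi G-Z)c^\circ\|\le\frac s4=\frac{s'}2 .$$

Take $c'=c^\circ/T^4$ and $z'=u-Zc^\circ$. ■

### 3.5 PUTTING IT ALL TOGETHER

**Proof of Theorem 1:** Say that a round which starts in a valid state is *unlucky* if (R1) or (R2) fails, or if one of the exceptional events of Lemmas 3, 5, 6 and 7 occurs. Given the past, this has probability at most

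$$\frac3T+32r^{3/2}\zeta+\frac1{50R}+3\kappa^2r\zeta+2\zeta\le\frac1{10R}.$$

Consider an epoch with no unlucky round and at most $\zeta N$ bad trials. We claim that it is never completed.

The epoch starts in a valid state, with $c=0$, $z=u$ and $\|z\|=s/2$. By Lemma 8, each narrow ending restores the bound $\|z\|\le s/2$. By Lemma 4, each wide ending increases $\|z\|$ by at most $T\tau$, and $RT\tau\le2^{-L}/2\le s/2$. So every round of the epoch starts in a valid state.

Since $s$ starts at 2 and remains at least $2^{-L}$, there are at most $L+1$ narrow endings. At the start of the epoch, and after each narrow ending, we have $\Phi\le2^{25rL}$. Each wide ending multiplies $\Phi\ge1$ by at most $3/4$, so there are at most $61rL$ consecutive wide endings. The number of completed rounds is thus at most

$$(L+1)+(L+2)\cdot61rL<R,$$

which proves the claim.

Now number the epochs from 0. Let $N_j=2^jN_0$, let $p_j$ be the probability that epoch $j$ is started, and let $b_j$ be the expected number of bad trials in epoch $j$. The claim and Markov's inequality give

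$$p_{j+1}\le\frac{p_j}{10}+\frac{b_j}{\zeta N_j}.$$

Multiply by $N_{j+1}=2N_j$ and sum over the finitely many possible epochs. Since $\sum_jb_j=b$, we get

$$\sum_jN_jp_j\le\frac54\Big(N_0+\frac{2b}\zeta\Big).$$

By Lemma 1, the expected number of mistakes is at most

$$10R\sum_jN_jp_j\le13R\Big(N_0+\frac{2b}\zeta\Big),$$

which is the stated bound.

It remains to count bits when the examples are boolean. The entries of $Z$ are multiples of $\tau$ of magnitude at most $T^4$. An epoch has at most $R$ rounds, so the entries of $B$ are multiples of $\tau$ of magnitude $2^{O(R)}$. For the same reason, $s$ and $\rho/K$ are powers of two with exponents of magnitude $O(R)$. Within a round, $C$ and the entries of $w$ and $M$ are therefore sums of at most $T$ rationals which have $O(R)$ bits over a common denominator. Finally, a round can end only if $N\le T\max_t|\xi_t|\le T^2$, so $N\le2T^2$ always. All numbers thus have $O(R)$ bits. ■

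## 4 STRETCH CAN LEARN EVERY BOOLEAN THRESHOLD FUNCTION UNDER SMOOTH DISTRIBUTIONS

We now apply Theorem 1 on the cube, where no margin assumption is needed.

**Theorem 2** *Fix a threshold function $f$ on $\{-1,1\}^n$ and a $\sigma$-smooth source. Let* opt *be the expected number of trials with $y_t\ne f(x_t)$. Given $\sigma$, $\eta$ and $T$, STRETCH makes*

$$\tilde O\big(n+\sqrt{\nu nT}+\mathrm{opt}\big)$$

*expected mistakes. It uses $\tilde O(n)$ bit operations per trial and $\tilde O(n)$ bits of memory.*

**Proof:** Let $k=\log(nT/\sigma)$, and write $\bar x=(x,1)\in R^{n+1}$.

We first check that $\bar x$ is spread. For a unit vector $(a,a_0)$ we have $|(a,a_0)\cdot\bar x|\le|a\cdot x|+1$. Every $r$-dimensional subspace of $R^{n+1}$ contains an $(r-1)$-dimensional subspace of $R^n\times\{0\}$. By Fact 2, the uniform distribution is therefore $(\kappa,r,\sigma T^{-4})$-spread for some $\kappa=O(\sqrt k)$ and $r=O(k)$. If this value of $r$ exceeds $n+1$, we use $r=n+1$, for which the second condition of Definition 2 is trivial. It follows that every $\sigma$-smooth distribution is $(\kappa,r,T^{-4})$-spread.

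Next, apply Fact 1 with error $\sigma/T$. We obtain a function $f'(x)=\mathrm{sign}(a\cdot x-\theta)$ with integer weights of magnitude $2^{O(k^3)}$. We may take $\theta$ to be half an odd integer, with $|\theta|\le\|a\|_1+1$. The unit vector $u$ in the direction $(a,-\theta)$ then satisfies $f'(x)\,u\cdot\bar x\ge\gamma$ on the whole cube, for some $\gamma=2^{-O(k^3)}$ which depends only on $k$.

In each trial, $f'(x_t)\ne f(x_t)$ with probability at most $1/T$. Hence $b\le\mathrm{opt}+1$, and Theorem 1 applies with $L=O(k^3)$. ■

Each trial takes only $O(nk)$ arithmetic operations. The power of $k$ in the mistake bound is large (the proof gives $k^{40}$), and we have not tried to reduce it. Some dependence on $\sigma$ is unavoidable, because of the $\Omega(n^2)$ lower bound for arbitrary examples [23].

The PAC result follows by the usual conversion.

**Theorem 3** *Let $\mathcal P$ be a distribution on $\{-1,1\}^n\times\{-1,1\}$ whose marginal on the cube is $\sigma$-smooth. Let* opt *be the least error of a threshold function under $\mathcal P$. Suppose that the learner sees examples from $\mathcal P$ with classification noise of rate $\eta$. Then, with probability at least $1-\delta$, a threshold function of error $\tilde O(\mathrm{opt})+\epsilon$ under $\mathcal P$ can be found in one pass over*

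$$\tilde O\left(\frac n\epsilon+\frac{\eta\,n}{\epsilon^2(1-2\eta)^2}\right)$$

*examples, using $\tilde O(n)$ bit operations per example and $\tilde O(n)$ bits of memory. In particular, if the labels of $\mathcal P$ are given by a threshold function, the error is at most $\epsilon$.*

**Proof:** Run STRETCH for $T$ trials, and record the hypothesis of a trial chosen uniformly in advance. By Theorem 2, its expected error is at most $\ell\,(n/T+\sqrt{\nu n/T}+\mathrm{opt})$, where $\ell=\mathrm{polylog}(nT/\sigma)$. For some $T=\tilde O(n/\epsilon+\nu n/\epsilon^2)$, this is at most $\ell\,\mathrm{opt}+\epsilon/4$. By Markov's inequality, the error is at most $2\ell\,\mathrm{opt}+\epsilon/2$ with probability at least $1/2$.

Repeat this $\lceil\log_2(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some recorded hypothesis has error at most $2\ell\,\mathrm{opt}+\epsilon/2$. Output the recorded hypothesis with the fewest disagreements on a fresh noisy sample.

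For a hypothesis of error $\epsilon'$, the weight $\xi$ of a fresh example has mean $\epsilon'$, variance at most $\epsilon'+\nu$, and magnitude at most $1+2\sqrt\nu$. By Bernstein's inequality, a sample of size $\tilde O(1/\epsilon+\nu/\epsilon^2)$ suffices for the following. With probability at least $1-\delta/2$, the mean of $\xi$ is within $\epsilon'/4+\epsilon/20$ of $\epsilon'$ for every recorded hypothesis.

The output minimizes this mean. Its error is therefore at most

$$\frac53\Big(2\ell\,\mathrm{opt}+\frac\epsilon2\Big)+\frac{2\epsilon}{15}\le4\ell\,\mathrm{opt}+\epsilon .$$

■

For classification noise, the example and time bounds of Theorem 3 match those obtained in [29] for origin-centered halfspaces on the sphere. Here they hold for arbitrary thresholds, on the cube, and for every smooth distribution.

## 5 STRETCH CAN LEARN UNDER LOG-CONCAVE DISTRIBUTIONS

For independent examples from the sphere or from a log-concave distribution, localization gives sharper noise tolerance than ours [1, 31]. Theorem 1 adds the ability to face an adaptive smooth adversary with nearly linear resources.

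**Theorem 4** *Let $\mu$ be any isotropic log-concave distribution on $R^n$, not necessarily known to the learner. Theorems 2 and 3 hold for halfspaces in $R^n$ and for distributions which are $\sigma$-smooth with respect to $\mu$, if bits and bit operations are replaced by real numbers and arithmetic operations.*

**Proof:** We use three known facts.

- Orthogonal projections of $\mu$ are isotropic and log-concave [21].
- A one-dimensional projection has density at most 1, and exceeds $t\ge1$ in absolute value with probability at most $\exp(1-t)$ [21].
- There are absolute constants $c_2,c_3>0$ such that an isotropic log-concave vector in $R^d$ has norm at most $c_2\sqrt d$ with probability at most $2^{-c_3\sqrt d}$ [25].

Let $k=\log(nT/\sigma)$. As in Theorem 2, these facts show that $\bar x=(x,1)$ is $(\kappa,r,T^{-4})$-spread with $\kappa=O(k)$ and $r=O(k^2)$. We choose $\kappa$ so that, for each unit vector $a$, we have $|a\cdot x|\le\kappa-1$ except with probability $T^{-4}$.

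Let the target be $\mathrm{sign}(a\cdot x-\theta)$ with $\|a\|=1$. Put $u=(a,-\theta)/\sqrt{1+\theta^2}$ and $\gamma=\sigma/(2\kappa T)$. There are two cases.

- If $|\theta|\le\kappa$, then $|u\cdot\bar x|<\gamma$ implies $|a\cdot x-\theta|<\sigma/T$. This has probability at most $2/T$.
- If $|\theta|>\kappa$, then $|u\cdot\bar x|\ge1/(2\kappa)\ge\gamma$ whenever $|a\cdot x|\le\kappa-1$.

In either case $b\le\mathrm{opt}+2$, so Theorem 1 applies with $L=O(k)$. The proof of Theorem 3 is unchanged. ■

## 6 THE NOISE-FREE BOUNDS CANNOT BE MUCH IMPROVED

For completeness we include a standard packing argument.

**Theorem 5** *There is a constant $\epsilon_0>0$ such that the following holds for all large $n$ and all $2^{-n/3}\le\epsilon\le\epsilon_0$. Suppose an algorithm learns threshold functions to error $\epsilon$, with probability at least $2/3$, from uniform noise-free examples on $\{-1,1\}^n$. Then it uses $\Omega(n/\epsilon)$ examples, and its hypothesis takes $\Omega(n)$ bits. Moreover, every on-line learner makes $\Omega(n)$ expected mistakes in $n$ such trials, for some target.*

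**Proof:** For large $d$, choose $2^{\Omega(d)}$ vectors in $\{-1,1\}^d$ with pairwise Hamming distance at least $d/4$. Let $a,a'$ be two of them and let $x'$ be uniform. Write $a\cdot x'=X+X'$ and $a'\cdot x'=X-X'$, where $X$ and $X'$ are the independent sums over the coordinates on which $a$ and $a'$ agree and disagree, respectively. The two signs differ whenever $|X|\le\sqrt d/4<|X'|$. By the central limit theorem, this has probability at least some absolute constant $c_0>0$.

Choose $j$ with $3\epsilon/c_0\le2^{-j}<6\epsilon/c_0$, and let $d=n-j\ge n/2$. Let $x'$ denote the last $d$ coordinates of $x$, and define

$$f_a(x)=\mathrm{sign}\Big(a\cdot x'+2n\sum_{i\le j}(x_i-1)\Big).$$

These functions are pairwise at distance at least $3\epsilon$, so an $\epsilon$-accurate hypothesis identifies $a$. This requires $\Omega(n)$ bits.

All the $f_a$ equal $-1$ outside the subcube $x_1=\dots=x_j=1$. An example therefore carries at most $2^{-j}$ bits of information about a uniformly chosen $a$. By Fano's inequality, $\Omega(d2^j)=\Omega(n/\epsilon)$ examples are needed.

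For the last assertion take $j=0$. Fano's inequality shows that each of the first $\Omega(n)$ hypotheses has expected error $\Omega(1)$. ■

## 7 CONCLUSION

The Perceptron's failure on the uniform cube can be repaired by rescaling a logarithmic number of directions. With this change, a single on-line algorithm is nearly optimal in examples and memory, runs in nearly linear time, and tolerates both random and adversarial label errors.

Several questions remain. It would be useful to reduce the powers of the logarithms, and to make the factor multiplying opt independent of $n$. The term $\nu n/\epsilon^2$ is not information-theoretically optimal, although for Gaussian examples there is evidence that efficient algorithms need a quadratic dependence on $1/\epsilon$ [12]. We also do not know how to treat the monotonic noise of [29] within the same resources.

Finally, there is the question of attribute efficiency raised in [29]. Is there a Winnow-like analogue of STRETCH which makes $d\cdot\mathrm{polylog}(nT/\sigma)$ mistakes when the target has only $d$ relevant variables?
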